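# The excitatory-inhibitory contact process on sparse two-dimensional lattices of large range: asynchronous states, directional wiring, and bistability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of the contact process with inhibitory nodes show a low-activity "asynchronous" phase that can coexist with the ordinary active one. We study the translation-invariant stationary states of this model on infinite two-dimensional lattices of large but finite range. Each node draws $K$ inputs, sparsely and quasi-randomly, from a box displaced by a fraction $b$ of its half-width. For large activation rate and sufficiently fast recruitment of inhibitory nodes, we locate the phase boundaries in the inhibition strength $r$. A state with density of order $1/K$ exists for $r>1/2$ and not for $r<1/2$. An active state exists for $r<(1+b)/2$ and not for $r>(1+b)/2$. In this regime any directional bias opens a window of true bistability, and the window closes with the bias. For the original rates, without faster recruitment, we prove coexistence on an open set of parameters with $b$ and $r$ near 1, and we prove that only asynchronous activity persists when $b=0$ and $r$ is near 1.

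---

Cortical circuits sustain their own activity in more than one way. They can fire sparsely, with inhibition cancelling most of the excitation [1,2], and a small stimulus can switch their collective state [3]. Corral López, Buendía and Muñoz [4] found both behaviors in a minimal model, the excitatory-inhibitory contact process (EI-CP). On fully connected networks it has quiescent and active phases, whose transitions were classified in [5]. On sparse networks a third, *asynchronous* phase appears, kept alive by fluctuations of the rectified input, the "Jensen's force" of [6]. The evidence for it is an annealed calculation together with simulations. On a two-dimensional lattice, the simulations also show an interval of parameters in which the asynchronous and active phases coexist.

Neither finding can be taken for granted on an infinite lattice. The annealed calculation discards the correlations through which a burst of excitation recruits, on the spot, the inhibition that ends it. Moreover, coexistence in two dimensions is usually transient: large droplets of each phase appear somewhere, and away from a transition line one phase takes over. Irreversible dynamics can escape this argument [7,8], but a finite simulation does not show whether a given model does.

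Does the asynchronous phase exist on an infinite lattice with fixed wiring? Can it coexist forever with the active phase, and what decides this? We answer these questions for sparse lattices of large range, in the parameter regions stated below. The answer involves the directional bias of the wiring, which neither the fully connected nor the annealed equations can see.

A node $z\in\mathbb Z^2$ is excitatory (E) if $z_1+z_2$ is even and inhibitory (I) otherwise. It receives input from the nodes $z+\mathcal N$, where

$$\mathcal N\subset RB\cap\mathbb Z^2,\qquad B=[-1,1]\times[b-1,b+1].$$

Here $R$ is the range and $b\in[0,1)$ is the bias. The set $\mathcal N$ has $K/2$ even and $K/2$ odd elements. Let $n_e,n_i$ be the numbers of active E and I inputs of a node. Active nodes fall silent at rate 1, and silent nodes become active at rate

$$\frac{\lambda}{K}\,[n_e-rn_i]_+\quad\text{(E nodes)},\qquad \theta\,\frac{\lambda}{K}\,n_e\quad\text{(I nodes)},\tag{1}$$

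with $0\le r<1$ and $\theta\ge1$. The inhibition-dominated model of [4] is the case $\theta=1$. Larger $\theta$ means that inhibition is recruited faster.

The wiring is sparse. Keep each offset in $RB$ independently with probability $p$, where $p\le(\log R)^{-2}$ and $p=R^{-o(1)}$, and delete the surplus from the larger parity class. If $b=0$, one may instead draw the nonzero offsets in pairs $\pm a$, which makes the network undirected. We use only the quasi-randomness property (S1) of the Supplemental Material, which these constructions satisfy almost surely.

A *state* is a stationary distribution that is invariant under even translations and gives no weight to the quiescent configuration. Let $\rho_e,\rho_i$ be the probabilities that a given E or I node is active. Stationarity gives $\rho_e\le\lambda\rho_e/2$, so there is no state for $\lambda<2$. A state is *active* if $\rho_e\ge0.9$. It is *asynchronous* if

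$$\frac cK\le\rho_e\le\frac CK,\qquad \rho_i=\Big(\frac{\theta\lambda}{2}+o(1)\Big)\rho_e,\tag{2}$$

where $c,C>0$ do not depend on $R$, and $o(1)$ refers to $R\to\infty$. If $r\theta\lambda>2$, the mean of $n_e-rn_i$ in such a state is negative, so its activity is driven by fluctuations.

In both theorems, $b,r,\lambda,\theta$ are fixed first and $R$ is then taken sufficiently large.

**Theorem 1 (active phase).** *Let $r<(1+b)/2$. There is $\lambda_0(b,r)$ such that, for $\lambda\ge\lambda_0$ and any $\theta\ge1$:*

*(i) an active state exists;*

*(ii) if $r<1/2$, every state is active.*

**Theorem 2 (asynchronous phase).** *Let $\lambda>2$ if $b=0$, and $\lambda>8/(1-b)$ if $b>0$. There are an absolute constant $c_*\in(0,1/4)$ and finite numbers $\theta_0(b,r)$ such that:*

*(i) an asynchronous state exists if $r>1/2$ and $\theta\ge\theta_0$, and also if $(1-r)^2\le c_*(1-b)$ and $\theta\ge1$;*

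*(ii) every state is asynchronous if $r>(1+b)/2$ and $\theta\ge\theta_0$, and also if $b=0$, $(1-r)^2\le c_*$ and $\theta\geq1$.*

**Corollary (bistability on an open set).** *Let $1/2<r_1<r_2<(1+b)/2$, and assume $\theta\ge\theta_0(b,r_1)$ or $(1-r_1)^2\le c_*(1-b)$. Let $\lambda_2>\lambda_1>\max\{\lambda_0(b,r_2),8/(1-b)\}$. For each large $R$, one and the same network has both an active and an asynchronous state at every $(\lambda,r)\in[\lambda_1,\lambda_2]\times[r_1,r_2]$.*

For large $\lambda$ and $\theta$, the phase diagram is therefore:

| Inhibition strength | States |
|---|---|
| $r<1/2$ | active only |
| $1/2<r<(1+b)/2$ | active and asynchronous |
| $r>(1+b)/2$ | asynchronous only |

For the original rates, $\theta=1$, the Corollary applies to a nonempty interval of $r$ whenever $1-b<4c_*$. With $b=0$ and $r$ near 1, Theorem 2 departs from mean-field theory on both sides of the saddle-node line $\lambda_3=8r/(1-r)^2$ of [4]. For $2<\lambda<\lambda_3$, activity persists where mean field predicts quiescence. For $\lambda>\lambda_3$, the active state predicted by mean field does not exist.

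The thresholds come from the motion of fronts. A node on a vertical edge of an active island sees half of its E inputs active, but almost all of its I inputs, because inhibition is recruited ahead of the edge. For $r>1/2$ the island is squeezed from the left and the right. A node on the upper edge of a hole in the active phase sees a fraction $(1+b)/2$ of its E inputs active. For $r<(1+b)/2$ the hole fills from above much faster than its lower edge can retreat. Between the two thresholds, each phase eliminates droplets of the other.

Stability through the erosion of droplets is Toom's idea [7]. Erosion by squeezing along two different axes was studied by Lake and Ro [9], and a continuous-time block argument is given in [10]. Direction-dependent fronts also underlie the generic coexistence reported for the quadratic contact process [11] and the stationary state constructed for its long-range version [12]. Discontinuous transitions between active phases of contact processes with inhibition have been found numerically [13]. Our passage from macroscopic equations to stationary states follows the block method of [14], with contour arguments from [15,16].

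The EI-CP needs three further ingredients. It is not monotone, so an island with arbitrary contents cannot be compared with a flat front; we use isoperimetric inequalities for the recruited inhibition instead. Its quiescent state can be linearly unstable, so we must show that small bursts extinguish themselves down to density $1/K$. Finally, the asynchronous phase is invisible at the macroscopic scale, and its survival has to be proved at the scale of single inputs.

In summary, the asynchronous phase of [4] exists on infinite two-dimensional networks of finite range, and with directional wiring it can coexist with the active phase on an open set of parameters. The results do not cover the $K=8$ lattice simulated in [4]. For $\theta=1$ we obtain the asynchronous phase only for $r$ near 1, and whether the table above then holds in full remains open. We also do not treat the threshold values of $r$ or uniqueness within a phase.

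---

# Supplemental Material

Put $\beta=\lambda/2$, $k=K/2$, $l=1-b$ and $w=1+b$, so that $B=[-1,1]\times[-l,w]$. We write $|y|$ for the maximum norm and $|A|$ for Lebesgue measure. Discs and unit vectors are Euclidean, and $\mathbf e_1,\mathbf e_2$ are the coordinate vectors. Constants do not depend on $R$, and all statements are for large $R$. The $o(\cdot)$ terms are uniform in position, time and configuration. A quantity is *negligible* if it decays faster than every power of $R$.

## I. Coarse-graining of the model

### A. Quasi-random wiring

Let $\epsilon=p^{1/10}$ and tile the lattice by square *cells* of side $2\lceil\epsilon R\rceil$. A cell has $N\sim2\epsilon^2R^2$ nodes of each type. Write $\langle\cdot\rangle$ for the average over the nodes $z$ of one type in one cell. We assume that for each fixed $j$, uniformly in the cell, the type and the distinct nodes $y_1,\dots,y_j$,

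$$\Big\langle\prod_{a=1}^j\mathbf 1[y_a-z\in\mathcal N]\Big\rangle=p^j\Big(\Big\langle\prod_{a=1}^j\mathbf 1[y_a-z\in RB]\Big\rangle+o(1)\Big).\tag{S1}$$

Summing the case $j=1$ over cells gives $k\sim2pR^2$.

The random wirings satisfy (S1) almost surely. The left side is an average of $N$ indicators with the indicated means, apart from $O(1)$ terms when offsets are drawn in pairs. Each indicator shares a random choice with at most $2j^2$ others. Split them into $2j^2+1$ independent families and apply Hoeffding's inequality. A deviation of $R^{-1/2}=o(p^j)$ then has probability at most $\exp(-R^{1-o(1)})$, and up to translation only polynomially many cases matter. Equalizing the parity classes deletes $O(R\log R)$ offsets, which changes the average by $o(R^{-1/2})$.

### B. Activation rates

Positions $x\in\mathbb R^2$ are now measured in units of $R$. Let $u(t,x)$ and $v(t,x)$ be the active fractions of the E and I nodes in the cell containing $Rx$. Let $h_e,h_i$ be the total activation rates of these nodes, divided by $N$. Define

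$$Jf(x)=\frac14\int_Bf(x+y)\,dy,\qquad m(t,x)=\frac1k+\sup_{|y-x|\le3}\max(u,v)(t,y).$$

**Lemma 1.** *Up to errors of size $o(m)+O(\sqrt{m/k})$,*

$$h_e=\beta(1-u)[Ju-rJv]_+,\qquad h_i=\theta\beta(1-v)Ju.\tag{S2}$$

*In particular $h_e,h_i\le Cm$. If $km$ is bounded, then*

$$h_e\ge\beta e^{-kJv}Ju-o(1/k),\qquad h_i=\theta\beta Ju+o(1/k).\tag{S3}$$

*Proof.* There are $O(km/p)$ active nodes within reach of the cell. For $z$ in the cell, $p$ times the number of active E nodes in $z+RB$ is $kJu+o(km)$, and similarly for I nodes. Summing (S1) over tuples of distinct active nodes gives the factorial moments

$$\langle(n_e)_a(n_i)_{a'}\rangle=(kJu)^a(kJv)^{a'}+o\big((km)^{a+a'}\big).$$

The first two moments imply

$$\langle|n_e/k-Ju|\rangle+\langle|n_i/k-Jv|\rangle\le o(m)+C\sqrt{m/k}.\tag{S4}$$

The rates (1) are Lipschitz in $(n_e/k,n_i/k)$, so (S2) follows.

If $km$ is bounded, the method of moments shows that $n_e,n_i$ are asymptotically independent Poisson variables with means $kJu,kJv$, with bounded moments of every order. Now use $[n_e-rn_i]_+\ge n_e\mathbf 1[n_i=0]$. Omitting the fraction $O(1/k)$ of nodes that are already active changes the averages by $o(1)$, by Cauchy–Schwarz. This gives (S3). ∎

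### C. Demographic noise

Consider a cell and an interval $[j,j+1]$ with integer $j\geq 0$. Four processes $Z$ count its activations and deactivations of E and I nodes since time $j$. Let $\hat Z$ be their compensators. The cell–interval pair is *regular* if, throughout the interval, all four satisfy

$$|Z-\hat Z|\le\epsilon\hat Z+\epsilon N/k.$$

A space-time window is regular if all pairs meeting it are.

**Lemma 2.** *Take a family of windows of size polynomial in $R$, each sharing pairs with boundedly many others. There is a negligible $q$ such that, from any initial configuration, any $n$ given windows are all irregular with probability at most $q^n$.*

*Proof.* The process $\exp\{\pm\epsilon Z-(e^{\pm\epsilon}-1)\hat Z\}$ is a martingale. Since $e^{\pm\epsilon}-1\mp\epsilon\le\epsilon^2$, it is at least $e^{\epsilon^2N/k}$ at the first violation of the corresponding sign. Stop it there. Martingales belonging to distinct pairs have no common jumps, so their product is a martingale of mean one. Hence $n$ given pairs are all irregular with probability at most $(8e^{-\epsilon^2N/k})^n$. The base is negligible, because $\epsilon^2N/k\sim p^{-3/5}\ge(\log R)^{6/5}$. Among $n$ windows, select a fixed fraction with no pair in common, and sum over the choice of one irregular pair in each. ∎

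In a regular window, for bounded $t-s\ge0$, variation of constants gives

$$u(t,x)=e^{-(t-s)}u(s,x)+\int_s^te^{-(t-t')}h_e(t',x)\,dt'+o(\bar m),\tag{S5}$$

where $\bar m$ is the supremum of $m(\cdot,x)$ over $[\lfloor s\rfloor,t]$. The same holds for $v$ with $h_i$. Sections II and III are deterministic consequences of (S2), (S3) and (S5).

## II. Mean-field analysis of fronts

At densities of order one, the limiting equations are

$$\begin{aligned}\partial_tu&=-u+(1-u)f_e,& f_e&=\beta[Ju-rJv]_+,\\ \partial_tv&=-v+(1-v)f_i,& f_i&=\theta\beta Ju.\end{aligned}\tag{S6}$$

An *ancient solution* is a continuous solution on $(-\infty,0]\times\mathbb R^2$ with values in $[0,1]^2$. A unit vector $\mathbf n$ is *$\eta$-shielded* if every ancient solution satisfies

$$u(0,\cdot)\le\eta/2\ \text{ on }B\cap\{\mathbf n\cdot y>\eta\}\quad\Longrightarrow\quad f_e(0,0)=0.$$

Thus a point lying slightly behind the front receives no net excitation, whatever else lies behind it.

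### A. A geometric criterion

Put $\kappa=(1-r)/\theta$ and $\kappa'=128\kappa/\eta^2$. For $A\subset B$ write $\nu(y)=|A\cap(y+B)|$.

**Lemma 3.** *Let $0<\eta<r$ and $\kappa(1+\log(1/\kappa))\le\eta/2$. Then $\mathbf n$ is $\eta$-shielded if every measurable $A\subset B\cap\{\mathbf n\cdot y\le\eta\}$ satisfies*

$$(r-\eta)\int_{B\setminus A}\frac{\nu}{\nu+\kappa'}\ \ge\ (1-r)|A|.\tag{S7}$$

*Proof.* Since $f_e\le f_i$, we have $\partial_t(u-v)\le-(1+f_i)(u-v)$. The solution is bounded and ancient, so $u\le v$. Therefore $f_e\le\kappa f_i\le\beta(1-r)$. Also $\partial_tu\ge-u$, so $f_i(s)\le e^{t-s}f_i(t)$ for $s\le t$.

We claim that $v<1/2$ implies $u\le\eta v$. While $v\le1/2$,

$$\partial_t(u-\eta v)\le-(u-\eta v)+(\kappa-\eta/2)f_i\le-(u-\eta v).$$

This proves the claim if $v<1/2$ at all earlier times. Otherwise let $t_0$ be the last earlier time with $v=1/2$. There $\partial_tv\le0$, so $f_i(t_0)\le1$. Hence $u(t_0)\le e^{-\tau}+\kappa\tau$ for every $\tau>0$. Taking $\tau=\log(1/\kappa)$ gives $u(t_0)\le\eta v(t_0)$, and the claim follows.

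Let $A=\{y\in B:u(0,y)>\eta v(0,y)\}$. If $A$ is empty, then $f_e(0,0)=0$. Otherwise the claim gives $u(0,\cdot)>\eta/2$ on $A$, so $A\subset\{\mathbf n\cdot y\le\eta\}$. Both $u$ and $\partial_tu$ are at most $\beta(1-r)$. Consequently $\tau=\eta/(4\beta(1-r))$ is less than $1/2$, and $u\ge\eta/4$ on $A$ during $[-\tau,0]$. During this time $f_i(\cdot,y)\ge f:=\theta\beta\eta\,\nu(y)/16$, and so

$$v(0,y)\ge\frac f{1+f}\big(1-e^{-(1+f)\tau}\big)\ge\frac{f\tau}{2+f\tau}=\frac{\nu(y)}{\nu(y)+\kappa'}.$$

At time 0 we have $u-rv\le1-r$ on $A$, and $u-rv\le-(r-\eta)v$ on $B\setminus A$. By (S7), $\int_B(u-rv)\le0$. ∎

### B. Isoperimetric inequalities

**Proposition 4.** *The constants $c_*$ and $\theta_0$ can be chosen so that the following holds for some $\eta>0$. Under the hypotheses of Theorem 2(i), $\pm\mathbf e_1$ are $\eta$-shielded. Under those of Theorem 2(ii), every direction is.*

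*Proof.* Let $\mathcal P(A)=\int_{B\setminus A}\nu$. This is the measure of the pairs $(y,y')\in A\times(B\setminus A)$ with $y-y'\in B$. Since $\nu\le|A|$,

$$\int_{B\setminus A}\frac\nu{\nu+\kappa'}\ge\frac{\mathcal P(A)}{|A|+\kappa'}.\tag{S8}$$

For $y\in B$ at height $s$, the set $B\cap(y-B)$ is a rectangle of width at least 1. Its vertical side $I(s)$ has length

$$|I(s)|=2-|s-2b|\ge\min\{1,\ l+(s+l)\}.\tag{S9}$$

*The case of $r$ near 1.* Fix $\eta=1/20$. We show that, with an absolute constant $c$,

$$\mathcal P(A)\ge c|A|(l+|A|).\tag{S10}$$

By (S8), the integral in (S7) is then at least $c|A|\min(1,l/\kappa')$. Since $\kappa'\le C(1-r)$, both hypotheses of Lemma 3 hold when $(1-r)^2\le c_*l$ with $c_*$ small.

Take $\mathbf n=\mathbf e_1$; the opposite direction is symmetric. At least half of $A$ lies at heights with $s+l\ge|A|/4$, so (S9) gives

$$\int_A|I(y_2)|\,dy\ge|A|(l+|A|)/10.$$

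Let $F$ be the set of heights at which the row of $A$ has length above $3/4$. A point $y\in A$ has partners outside $A$ of length at least $1/4$ in every row of $I(y_2)\setminus F$. This proves (S10) if $|F|\le(l+|A|)/20$. Otherwise, note that a row at height $s\in F$ has length at least $1/4$ inside $[-1/2,\eta]$. All these points pair with $(\eta,1/2]\times I(s)$, which misses $A$. Hence $\mathcal P(A)\ge\frac1{16}\int_F|I(s)|\,ds\ge|F|^2/64$, and (S10) holds again.

Now take $b=0$ and any $\mathbf n$. Any two points in the same quadrant of $B$ are paired. If $A$ has area at most $0.9$ in each quadrant, then $\mathcal P(A)\ge0.1|A|$. Otherwise it has area above $0.9$ in one quadrant, and at most $\sqrt2\eta<0.1$ in a quadrant containing $\mathbf n$. The parts of these two quadrants inside $[-\frac12,\frac12]^2$ are completely paired, so $\mathcal P(A)\ge0.15^2$. As $|A|\le4$, (S10) follows.

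*The case of large $\theta$.* Put $r_*=1/2$ when treating $\pm\mathbf e_1$, and $r_*=w/2$ when treating all directions. We first show that every compact $S\subset B\cap\{\mathbf n\cdot y\le0\}$ satisfies

$$|B\cap(S-B)|\ge|S|/r_*.\tag{S11}$$

For $\mathbf n=\pm\mathbf e_1$, the set on the left contains $S$ and $S+\mathbf n$, which overlap in measure zero.

For general $\mathbf n$, assume $n_1\ge0$ by reflection. Let $a(s)\le\bar a(s)$ be the lengths of the columns of $S$ and of $B\cap\{\mathbf n\cdot y\le0\}$ at abscissa $s$. For $s>0$ we have $\bar a(s)\le\bar a(-s)$. We also have $\bar a(s)+\bar a(-s)\le2w$, because $B$ lies in the symmetric box $[-1,1]\times[-w,w]$. Thus

$$a(s)+[a(-s)-w]_+\le w\qquad(s>0).\tag{S12}$$

A nonempty column of $S$ with extreme heights $s_0\le s_1$ contributes $[s_0-w,s_1+l]\cap[-l,w]$ to every column of $B\cap(S-B)$ within distance 1. This interval has length at least $\min(2,a+l)\ge(2/w)\min(a,w)$. If $a\le w$ everywhere, (S11) follows column by column. Otherwise a column with $s\le0$ has $a>w$, and the whole left half of $B$ is covered. Bounding each right column by means of the column one unit to its left, and using (S12),

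$$\frac w2|B\cap(S-B)|\ge w+\int_{-1}^0\min(a,w)\,ds\ge|S|.$$

Since $r>r_*\geq 1/2$, we can fix $\eta$ with $r-\eta\ge1-r$ and

$$(r-\eta)\Big(\frac{\mu-3\eta}{r_*}-\mu\Big)>(1-r)\mu\qquad\text{for all }\mu\in[l/4,4].\tag{S13}$$

By (S9), $\mathcal P(A)\ge(l-|A|)|A|$. So (S8) gives (S7) when $|A|$ and $\kappa'$ are at most $l/4$.

Suppose that (S7) fails along a sequence with $\kappa'_j\to0$. Pass to a subsequence on which $\mathbf n_j\to\mathbf n$ and $\mathbf 1_{A_j}$ converges weakly to a function $g$, of mass $\mu\ge l/4$. The set $S=\operatorname{supp}g\cap\{\mathbf n\cdot y\le0\}$ has area at least $\mu-3\eta$. On $S-\operatorname{int}B$, the functions $\nu_j$ have a positive limit. This set has lower density at least $1/4$ at every point of $S-B$, so by Lebesgue's density theorem the two differ by a null set. Fatou's lemma and (S11) give

$$\liminf_j\int_{B\setminus A_j}\frac{\nu_j}{\nu_j+\kappa_j'}\ge\frac{\mu-3\eta}{r_*}-\mu.$$

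By (S13), this contradicts the failure of (S7). Lemma 3 therefore applies for all large $\theta$. ∎

### C. Return to finite range

**Lemma 5.** *Let $\mathbf n$ range over the directions of Proposition 4. For every $\delta>0$ there is $T_0$ with the following property. If $[t-T_0,t]\times\{|y-x|\le T_0\}$ is regular and $u(t,\cdot)\le\eta/2$ on $x+(B\cap\{\mathbf n\cdot y>\eta\})$, then $h_e(t,x)\le\delta$.*

*Proof.* Otherwise take counterexamples with $T_0,R\to\infty$ and convergent directions, and translate $(t,x)$ to the origin. The fields $Ju,Jv$ are uniformly Lipschitz in space, and by (S5) in time up to $o(1)$. They converge locally uniformly along a subsequence. Given these fields, (S6) is linear in $u,v$ and forgets its initial data at rate at least 1. By (S2) and (S5), $u,v$ therefore converge locally uniformly to an ancient solution. It satisfies the hypothesis in the definition of shielding but has $f_e(0,0)\ge\delta$, a contradiction. ∎

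## III. Results beyond mean field

In subsections A–C we assume the hypotheses of Theorem 2(i) or 2(ii). Put $\Lambda=\log^2R$ and $L=\Lambda^3$.

### A. Small bursts decay to density $1/K$

**Lemma 6.** *There are constants $T_1\in\mathbb N$, $a_0>0$ and $C_0,C_1\ge1$ with the following property. Let $C_0/k\le a\le a_0$. Suppose $u,v\le a$ on $\{|y-x|\le\Lambda\}$ at an integer time $t$, and this box is regular during $[t,t+T_1]$. Then, at $x$, we have $u,v\le C_1a$ throughout the interval and $u,v\le a/2$ at its end.*

*Proof.* Take $t=0$ and $x=0$. Choose $T_1$ with $\theta(1+\beta T_1)^3e^{-T_1}\le1/4$. With $C$ from Lemma 1, let $M_j$ be the supremum of $e^{-4Cs}(1/k+\max(u,v))$ over $s\le T_1$ and $|y|\le j$. By (S5), $M_j\le2a+M_{j+3}/2$ for $j\le\Lambda$. Since always $M_j\le2$, iteration gives $M_{20}\le5a$. This provides $C_1$.

Now measure $u,v$ in units of $a$. On $|y|\le17$ they satisfy the integral form of

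$$\partial_su=-u+\beta[Ju-rJv]_+,\qquad\partial_sv=-v+\theta\beta Ju,$$

with errors $O(a_0+C_0^{-1/2})+o(1)$. The following bounds hold up to errors of the same order, each on a slightly smaller box.

First, $u-v\le e^{-s}$. As $r\ge1/2$, this gives $[Ju-rJv]_+\le\frac12Ju+e^{-s}$. Hence, successively,

$$u-\tfrac12v\le(1+\beta s)e^{-s},\qquad u\le(1+\beta s)^2e^{-s},\qquad v\le\theta(1+\beta s)^3e^{-s}.$$

Choose $a_0$ small and $C_0$ large so that the accumulated error is below $1/4$. ∎

### B. Jensen's force and survival

Put $C_2=C_0C_1$.

**Lemma 7.** *There are constants $T_2\in\mathbb N$, $d_0<d_1$ and $c_0\in(0,C_0/2]$ with the following property. Let $t$ be an integer. Suppose $[t,t+T_2]\times\{|y-x|\le d_1\}$ is regular and $u,v\le C_2/k$ on it. If $u\ge c_0/k$ on $\{|y-x|\le d_0\}$ at time $t$, then $u\ge c_0/k$ on $\{|y-x|\le d_0+1\}$ at time $t+T_2$.*

*Proof.* There are $\gamma,\delta>0$ and a function $0\le\phi\le1$ with positive integral, supported in some box $|y|\le d_0$, such that

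$$\beta e^{-\delta}J\phi\ge(1+\gamma)\phi.$$

If $\beta>4/l$, take the indicator of $[0,1]\times[0,l]$, for which $J\phi\ge l\phi/4$. If $b=0$ and $\beta>1$, take $\cos(\omega y_1)\cos(\omega y_2)$ on $|y|\le\pi/(2\omega)$ with $\omega$ small, for which $J\phi\ge(\sin\omega/\omega)^2\phi$.

Take $t=0$ and $x=0$. Write $U=ku$, $V=kv$ and $Q=\{|y|\le d_0+4\}$. By (S3), $kh_e\ge\beta e^{-C_2}JU-o(1)$. Since $0\in\operatorname{int}B$, the kernel of some power $J^j$ is bounded below on $Q-Q$. Iterating (S5) $j$ times, with $d_1$ large enough, gives

$$\inf_QU(s+1,\cdot)\ge c_1\int_QU(s,\cdot)-o(1),\tag{S14}$$

where $c_1>0$ does not depend on $T_2$ or $c_0$. Put $\delta'=\delta/(3\theta\beta)$ and choose $T'$ with $C_2e^{-T'}\le\delta/3$. There are two cases.

If $\int_QU\ge\delta'$ at some time in $[0,T_2-1]$, then (S14) and (S5) give $U(T_2)\ge c_1\delta'e^{-T_2}-o(1)$ on $Q$.

Otherwise $JU\le\delta'$ on $|y|\le d_0+2$ up to time $T_2-1$. By (S3), $V\le\delta$ there during $[T',T_2-1]$. During that interval $kh_e\ge\beta e^{-\delta}JU-o(1)$ on the support of $\phi$. Comparison gives $U(s)\ge c_0e^{-T'}e^{\gamma(s-T')}\phi-o(1)$. By (S14), $U(T_2)\ge2c_0-o(1)$ on $Q$, provided $T_2$ is large. This choice of $T_2$ does not depend on $c_0$.

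Finally take $c_0\le\min(C_0,c_1\delta'e^{-T_2})/2$. ∎

### C. Invasion by the asynchronous phase

Call a space-time point *low* if $u\ge c_0/k$ and $u,v\le C_0/k$ there. For a direction $\mathbf n$ from Proposition 4, write

$$D(d,\varrho)=\{y:\mathbf n\cdot y\ge d,\ |y|\le\varrho\}.$$

**Proposition 8.** *There are a constant $M\geq4$ and an integer $T$ of order $L$, independent of $\mathbf n$, with the following property. Suppose that all of $x+D(L,ML)$ is low at an integer time $t$, and that $[t,t+T]\times\{|y-x|\le2ML\}$ is regular. Then $x$ is low at time $t+T$. Moreover, at $x+2L\mathbf n$ we have $u\ge c/k$ and $u,v\le C_2/k$ throughout $[t,t+T]$.*

Nothing is assumed about the initial configuration elsewhere.

*Proof.* Take $t=0$ and $x=0$. We first find constants $c_3,C_3>0$ such that, for $s\le T$,

$$u,v\le C_2/k\quad\text{on}\quad D_s=D(L+C\Lambda^2-c_3s,\ ML-C\Lambda^2-C_3s),\tag{S15}$$

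with $C_0$ in place of $C_2$ when $s$ is a multiple of $T_1$. For $s\le\Lambda$, this follows by applying Lemma 6 repeatedly with $a=C_0/k$.

For later times fix $\delta\le\eta/8$ with $(2\theta\beta+1)\delta\le a_0$. Take $T_0$ from Lemma 5 and $\tau=\eta/(8\beta)$. Suppose $u\le\eta/4$ on $D(d,\varrho)$ at a time $s\ge T_0$. Since $h_e\le\beta+o(1)$, we have $u\le\eta/2$ there during $[s,s+\tau]$. By Lemma 5, $h_e\le\delta$ on $D(d-\eta,\varrho-2)$ during that time. On this set,

$$u(s+\tau)\le e^{-\tau}u(s)+(1-e^{-\tau})\eta/8+o(1).$$

In particular $u\le\eta/4$ persists on $D(d,\varrho-2)$, and the step can be repeated. After $j_0$ steps, where $e^{-j_0\tau}\le\eta/16$, we have $u\le\eta/4$ on $D(d-\eta,\varrho-2j_0)$.

Starting at time $T_0$ and iterating, we obtain $h_e\le\delta$ on a set of the form $D_s$, with $c_3=\eta/(j_0\tau)$ and $C_3=2/\tau$. After a bounded delay and a bounded loss of margin, (S5) gives $u\le2\delta$ and then $u,v\le a_0$. Next, $O(\log k)$ applications of Lemma 6 reduce the bound to $C_0/k$. They take time $o(\Lambda)$ and margin $O(\Lambda^2)$. This proves (S15).

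Let $T$ be the least multiple of $T_1T_2$ exceeding $2L\max(1/c_3,T_2)$, and choose $M$ with $ML\ge4L+C_3T$. The path $s\mapsto2L(1-s/T)\mathbf n$ stays at least $L/2$ inside $D_s$ and moves by at most 1 in time $T_2$. Lemma 7, applied along it, gives $u(T,0)\ge c_0/k$. With (S15), the origin is low at time $T$. The same argument along the constant path $2L\mathbf n$ proves the last assertion, with $c=c_0e^{-T_2}/2$. ∎

### D. Invasion by the active phase

Given $r<r'<1$, fix $\sigma<1$ and $\tau_0>0$ with $\sigma e^{-\tau_0}>\max(0.9,r/r')$. Call a point *high* if $u\ge\sigma$.

**Lemma 9.** *Fix $j\ge1$ and let $\lambda$ be large, depending only on $r,r',j$. Suppose a subset of $x+B$ with area at least $4r'$ is high at time $t$. Then $x$ is high at each time $t'\in[t+\tau_0/j,t+\tau_0]$ for which $[t,t']\times\{|y-x|\le2\}$ is regular.*

*Proof.* Put $\delta=r'\sigma e^{-\tau_0}-r>0$. By (S5) and $Jv\le1$, we have $Ju-rJv\ge\delta-o(1)$ at $x$ up to time $t'$. Thus $h_e\ge\beta\delta(1-u)-o(1)$, and

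$$u(t',x)\ge\frac{\beta\delta}{1+\beta\delta}\big(1-e^{-\beta\delta\tau_0/j}\big)-o(1).$$

For large $\beta$ this exceeds $\sigma$. ∎

## IV. Methods: from invasion to stationary states

### A. Toom cycles

The next lemma is a form of Toom's theorem [7]. Its proof is the cycle argument of [15].

**Lemma 10.** *Let the sites of $\mathbb Z^2\times\{0,1,\dots\}$ be randomly marked as bad, faulty, both or neither. Suppose any $n$ given sites are faulty with probability at most $q^n$, and no site at time 0 is bad. Let $\psi$ be a linear function. Suppose each bad site $s$ that is not faulty has two bad parents $s^\pm$ at the previous time, within bounded distance, with $\pm(\psi(s^\pm)-\psi(s))\ge1$. Then, for small $q$, each site is bad with probability at most $2q$.*

*Proof.* For bad $s$ define a closed walk by $W(s)=(s)$ if $s$ is faulty, and $W(s)=(s,W(s^-),s,W(s^+),s)$ otherwise. In the second case, call the interior local minima of time *pits* and the interior local maxima *peaks*. Pits are faulty, and there is one more pit than there are peaks. Every step not adjacent to a peak lowers $\psi$ by at least 1.

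Erasing the loop between two pits at the same site preserves these properties. We may therefore assume that the $n$ pits are distinct. Only $2(n-1)$ steps can fail to lower $\psi$, and the walk is closed, so its length is at most $C(n-1)$. In particular $n\ge2$, and there are at most $C'^{\,n-1}$ such walks. The total probability is at most $q+\sum_{n\ge2}C'^{\,n-1}q^n\le2q$. ∎

### B. Existence of the two states

The process is Feller. Subsequential limits of its time averages are therefore stationary [17], and they inherit the translation invariance of the initial law. Conditioning such a limit on not being quiescent gives a state.

*Proof of Theorem 1(i).* Take $r<r'<w/2$ and $B'=[-1,1]\times[w-2r',w]\subset B$, which has area $4r'$. Choose $j$ with $j(w-2r')\ge6$. In a regular window of bounded size, Lemma 9 shows that $x$ is high at time $t+\tau_0$ in either of two cases:

- $x+B'$ is high at time $t$, by one application;
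- $x+jB'$ is high at time $t$, by $j$ applications of duration $\tau_0/j$.

The first set lies at most 2 above $x$, and the second at least 6 above $x$.

Start with all nodes active. Call $(z,n)$ bad if $z+[0,1)^2$ is not entirely high at time $n\tau_0$. Call it faulty if the window used for this square in the preceding step is irregular. Lemmas 2 and 10 apply with $\psi(z,n)=z_2+4n$. So the probability that an E node is active is at least $\sigma(1-2q)$ at the times $n\tau_0$, and at least $\sigma e^{-\tau_0}(1-2q)>0.9$ at all times. The resulting state is active. ∎

*Proof of Theorem 2(i).* Activate $\lfloor C_0N/k\rfloor$ E nodes of a cell and no I nodes. Repeat this pattern periodically and average over even translations. Every point is then low at time 0.

Call $(z,n)$ bad if $L(z+[0,1)^2)$ is not entirely low at time $nT$. Call it faulty if the union of the windows of Proposition 8 for this square, in the preceding step, is irregular. By Proposition 8 with $\mathbf n=\pm\mathbf e_1$, Lemma 10 applies with $\psi(z,n)=z_1$. Bad sites thus have negligible probability.

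The last assertion of Proposition 8 covers the intermediate times. Hence at every time, and in the resulting state, a given cell has $u\ge c/k$ and $u,v\le C_2/k$ outside an event of negligible probability. This gives the bounds on $\rho_e$ in (2). Stationarity and (S3) give

$$\rho_i=\mathbb E\,h_i=\theta\beta\rho_e+o(1/k),$$

which completes (2). ∎

### C. Nucleation and takeover

Fix one of the two properties, high or low. A *droplet* is a disc of radius $\varrho$ on which it holds.

**Lemma 11.** *Let $\varrho,\Delta,T$ be bounded below and at most polynomial in $R$, and let $\zeta\in\mathbb R^2$. Suppose that a droplet centered at $x$ at time $nT$, together with regularity of $[nT,(n+1)T]\times\{|y-x|\le C\Delta\}$, implies the property at time $(n+1)T$ on the disc of radius $\varrho+\Delta$ centered at $x+\zeta$. Then, in every state, the property fails at the origin with negligible probability.*

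*Proof.* We first show that droplets occur. Without active E nodes the process converges to quiescence, so a state gives no weight to such configurations. By translation invariance it almost surely has infinitely many active E nodes.

Consider the E nodes reached from a given E node by successive E-to-E connections. By (S1), the first generation has density $(1+o(1))p$ on a square of half-side $l/2$, and at most $2p$ everywhere. Apply (S4) to this set, noting that $kp\to\infty$. The second generation has density $1-o(1)$ on a square of half-side $l$. By (S4) again, each further generation adds $l/2$ to the half-side. The error remains uniform, since only a density of at least $1/2$ is needed from the previous generation.

An active E node can therefore create a droplet in unit time as follows. All other nodes of a large box fall silent, the generations are activated in order, and any surplus nodes fall silent. In the construction by Poisson clocks, this is guaranteed by an event of positive probability that depends only on the clocks in the box. Disjoint boxes are independent, so a droplet almost surely exists at time 1. By stationarity, one exists at time 0.

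Let $j$ be even. By translation invariance, with probability tending to 1 as $j\to\infty$ there is a droplet at time 0 whose center $x_0$ is within $j\Delta/2$ of $-j\zeta$. Condition on such an initial configuration. To $(a,a')\in\{0,\dots,j/2\}^2$ assign the time $(a+a')T$ and the center

$$\Big(1-\frac{a+a'}j\Big)x_0+(a-a')\frac\Delta2\,\mathbf e_1.$$

Call this site open if its window is regular. A droplet at an open site produces droplets at $(a+1,a')$ and $(a,a'+1)$. The last corner corresponds to the origin at time $jT$.

If that corner is not reached, a dual path separates it from the reached sites, running from the upper left to the lower right boundary [16]. Let $n$ be its length. It increases $a-a'$ overall, so at least $n/2$ of its steps go right or down. Each such step borders a closed site, and each site is counted at most twice. The path starts within distance $n$ of the diagonal. By Lemma 2, the probability that such a path exists is at most $\sum_{n\geq1}Cn3^nq^{n/4}$, which is negligible. Now let $j\to\infty$ and use stationarity. ∎

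*Proof of Theorem 1(ii).* Take $r<r'<1/2$. Choose constants $\varrho$ large and $\Delta$ small so that a square of side 2, centered within $\varrho+\Delta$ of the center of a disc of radius $\varrho$, has area at least $4r'$ inside the disc. The square $x+B$ is centered at $x+b\mathbf e_2$. By Lemma 9 with $j=1$, Lemma 11 applies to high droplets with $T=\tau_0$ and $\zeta=-b\mathbf e_2$. Every state therefore has $\rho_e\ge\sigma-o(1)>0.9$. ∎

*Proof of Theorem 2(ii).* Take $\varrho=2M^2L$, $\Delta=L/2$ and $\zeta=0$. Let $x$ be at distance $d\le\varrho+\Delta$ from the center of a low droplet, and let $\mathbf n$ point from $x$ to that center. A point of $x+D(L,ML)$ has squared distance to the center at most

$$d^2-2dL+2M^2L^2\le\varrho^2.$$

Every direction is shielded, so Proposition 8 supplies the hypothesis of Lemma 11. In every state, the origin is thus low outside an event of negligible probability. Then (2) follows as in part (i). ∎

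### D. Uniformity in the parameters

*Proof of the Corollary.* The hypotheses of Lemma 3 do not involve $\lambda$ and are preserved when $r$ increases. The value of $\eta$ chosen for $r_1$ therefore serves on the whole rectangle. The compactness argument of Lemma 5 allows $(\lambda,r)$ to converge within the rectangle, so $T_0$ is uniform. The constants of Lemmas 6 and 7 and of Proposition 8 can then be chosen in terms of $b,\theta,\eta,\lambda_1,\lambda_2$. The choices made in Lemma 9 for $r_2$ and $\lambda_1$ serve for smaller $r$ and larger $\lambda$. Finally, the errors of Section I are uniform for bounded parameters. Hence a single lower bound on $R$ makes Theorems 1(i) and 2(i) valid throughout the rectangle. ∎
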